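# Sample Complexity of Proper Robust Learning for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training fixes an architecture and searches for robust weights, so it is a *proper* learning method. Proper learners can fail on specially constructed hypothesis classes. On the other hand, an adversary costs them nothing on halfspaces, and recent results show that unrestricted learners attain the classical VC rates on every class. This leaves open whether robustness raises the number of samples needed to train a neural network. We show that it does, for every training algorithm.

For networks with $D$ inputs and one hidden layer of $N$ ReLUs, $128\le N\le D/2$, we prove that proper agnostic learning against $\ell_2$ perturbations has sample complexity $\Theta(DN^2/\epsilon^2)$. Without the adversary, or with an unrestricted output, $O(DN\log N/\epsilon^2)$ samples suffice. In the realizable case we prove the lower bound $\Omega(ND\min(N,D)/\epsilon)$, which extends to wider networks when $\epsilon=O(1/N)$. The lower bounds hold for every $\ell_p$ norm and every radius. The proof turns the geometry behind the robustness certificates of Singla and Feizi into a rigidity theorem for decision boundaries.

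## 1. Introduction

Small perturbations of an input can change the prediction of an accurate neural network (Szegedy et al., 2014). The usual remedy keeps the architecture and trains it against an adversary (Madry et al., 2018). The resulting robustness often generalizes poorly, which led Schmidt et al. (2018) to ask whether robust learning requires more data.

In the distribution-free setting, two answers are negative. Cullina et al. (2018) showed that a norm-bounded adversary does not increase the sample complexity of halfspaces. Montasser (2026) and Hanneke & Shaeiri (2026) showed that, for any class, a number of samples linear in the VC dimension suffices. Their learners are improper: they may return, for example, a majority vote of many networks. Montasser et al. (2019) proved that this freedom can be necessary, using a class built for that purpose. None of these results decides the following question.

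> *For a standard ReLU architecture and standard $\ell_p$ perturbations, can some algorithm find robust weights from as few samples as ordinary learning needs?*

We show that the answer is no, already with one hidden layer. The loss is a factor $\min(N,D)$, up to logarithms. When $N=\lfloor D/2\rfloor$, the network has $\Theta(D^2)$ parameters, and every algorithm needs $\Omega(D^3)$ samples to reach a small constant robust error. This holds even when some setting of the weights has zero robust error.

Our starting point is the work of Singla & Feizi (2019). Their *simplex certificate* uses the fact that a network is affine on a polyhedron around each input. Their *decision boundary certificate* treats the activation pattern as a free vector in $\{0,1\}^N$. The decision boundary then lies on $2^N$ hyperplanes whose coefficients are affine in that vector. We use the first fact to certify a family of teacher networks, and the second to constrain the learner. The hard distribution has two kinds of examples.

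- **Probes.** These are positive examples arranged in $\Omega(ND\min(N,D))$ pairs. For any choice of one probe from each pair, some teacher is robust on all the chosen probes. This alone gives no lower bound, since a constant network is robust on every probe.

- **Anchors.** These are examples near the decision boundary on which all teachers are robust, so they reveal nothing about the teacher. Yet a network that fits most of them has to be close to the teacher family. In the case $N\le D/2$, the reason is a count. The anchors lie along almost $2^N$ different hyperplanes, and the learner has only $2^N$ available. We show that this determines its weights. It must then fail on a probe in every pair, and it needs data to decide which one.

Section 4 states the results. The proofs are in the Appendix.

## 2. Background and related work

### 2.1 Robust generalization

Schmidt et al. (2018) separate robust from standard learning for particular families of distributions. Their bounds stay below the VC dimension of halfspaces. Yin et al. (2019) and Awasthi et al. (2020) bound the adversarial Rademacher complexity of norm-constrained models.

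Cullina et al. (2018) bound the sample complexity of robust empirical risk minimization by the VC dimension of the robust loss class. Ashtiani et al. (2020) give a related sufficient condition for proper learnability. Filmus et al. (2026) study geometrically definable classes in strategic classification. Quantities such as these control uniform convergence. A lower bound on them does not exclude a learner that chooses its output well.

### 2.2 Proper and improper learners

Montasser et al. (2019) construct a class of VC dimension one that no proper learner can learn robustly. Bhattacharjee et al. (2023) extend this kind of failure to bounded halfspaces with specially chosen perturbation sets.

For improper learners and a class of VC dimension $d$, Montasser (2026) obtains sample complexity linear in $d$. Hanneke & Shaeiri (2026) obtain the classical rates, which at constant confidence are $O(d/\epsilon)$ in the realizable case and $O(d/\epsilon^2)$ in the agnostic case. For our networks $d=O(ND\log N)$ (Bartlett et al., 2019). We use these results only for comparison. We know of no earlier lower bound for proper learning of ReLU networks against $\ell_p$ balls that exceeds these rates by a polynomial factor.

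### 2.3 Sources of the techniques

The plan of forcing every hypothesis to fail on a fixed fraction of candidate examples comes from Montasser et al. (2019), who build that property into their class. Storing many bits in one weight is the bit-extraction method (see Bartlett et al., 2019). Le et al. (2026) use an inner optimization problem to extract such bits in hyperparameter tuning. Locating neurons from bends in the decision boundary is familiar from model extraction (Carlini et al., 2025).

The new ingredient is Theorem 2, which imposes the failure property on an unrestricted architecture without revealing the teacher. Our upper bound is a routine application of the method of Goldberg & Jerrum (1995), included to show tightness.

## 3. Piecewise Linear Structure and Robust Risk

### 3.1 Notation

Let $\mathcal F$ be the class of functions

$$f(x)=\sum_{i=1}^N a_i\,\mathrm{ReLU}(w_ix+b_i)+b_0,\qquad x\in\mathbb R^D,$$

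where the $w_i$ are row vectors and all parameters are real. By homogeneity, every such function has a representation with $a_i\in\{\pm1\}$. We write $\kappa=\min(N,D)$ and $[n]=\{1,\dots,n\}$. Fix $p\in[1,\infty]$ and a radius $r>0$.

**Definition 1 (Robust risk).** A network $f$ is *robust* on $(u,y)\in\mathbb R^D\times\{\pm1\}$ if $yf(x)>0$ whenever $\|x-u\|_p\le r$. Otherwise it *fails* on $(u,y)$. Its robust risk $\mathrm{err}_{\mathcal D}(f)$ is its probability of failure under the distribution $\mathcal D$.

**Definition 2 (Proper sample complexity).** A proper learner is a possibly randomized map from samples to $\mathcal F$, with no limit on computation. Let $m_{\rm ag}(\epsilon)$ be the least $m$ for which some proper learner, given $m$ independent examples from any $\mathcal D$, returns $\hat f$ satisfying

$$\mathrm{err}_{\mathcal D}(\hat f)\le\inf_{f\in\mathcal F}\mathrm{err}_{\mathcal D}(f)+\epsilon$$

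with probability at least $0.9$. Define $m_{\rm re}(\epsilon)$ in the same way, over distributions on which some $f\in\mathcal F$ has zero robust risk.

### 3.2 Activation patterns and decision boundaries

**Definition 3 (Decision function).** The activation pattern at $x$ is the vector $\theta\in\{0,1\}^N$ with $\theta_i=1$ exactly when $w_ix+b_i\ge0$. For every $\theta\in\{0,1\}^N$, whether or not an input produces it, put

$$d_\theta(x)=W^{(\theta)}x+b^{(\theta)},\qquad W^{(\theta)}=\sum_i\theta_ia_iw_i,\qquad b^{(\theta)}=b_0+\sum_i\theta_ia_ib_i .$$

On the inputs with pattern $\theta$ we have $f=d_\theta$ (Singla & Feizi, 2019, Theorem 1). Thus robustness on a ball with a constant pattern is a statement about one affine function. Also, every sign change of $f$ occurs on a hyperplane $d_\theta=0$, and the map $\theta\mapsto W^{(\theta)}$ is linear.

## 4. Lower Bounds for Proper Learners

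Assume $\kappa\ge128$. We call the architecture *narrow* if $N\le D/2$ and *wide* otherwise. Set

$$B=\lfloor\kappa/16\rfloor,\qquad M=2^B,\qquad R=\lfloor(N-4B)/2\rfloor,\qquad
\rho=\begin{cases}1/1200&\text{narrow},\\ 1/(100N)&\text{wide}.\end{cases}$$

Then $B\ge8$, $B\ge\kappa/32$ and $R\ge N/4$. We first work in a space of dimension at most $D/2$. The remaining input coordinates will index copies of that space.

### 4.1 The teachers and the probes

For $\alpha\in\mathbb R^R$ and $\xi\in\mathbb R^N$, define

$$\Phi_\alpha(\xi)=\sum_{i=1}^N s_i\,\mathrm{ReLU}(\xi_i+\beta_i(\alpha))-\tfrac34 .$$

The neurons are grouped as follows.

- Each *digit* $t\in\{0,\dots,B-1\}$ has four neurons, with output weights $M(1,1,-2,2)$ and biases $0$.
- Each *register* $k\in[R]$ has two neurons $k+$ and $k-$, with output weights $1$ and biases $\beta_{k\pm}=\mp\alpha_k$.
- At most one neuron is left over. It has output weight $1$ and bias $0$.

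Neurons outside the registers are called *free*. We restrict $\xi$ to a subspace $E$. In the narrow case $E=\mathbb R^N$. In the wide case

$$E=\{\xi:\ \xi_{k\pm}=q(k)\pm v\ \text{ for all }k,\text{ for some }v\in\mathbb R\text{ and some polynomial }q\text{ of degree}\le2\},$$

which has dimension at most $4B+5$. In both cases $\dim E\le D/2$.

For $z\in\mathbb R^B$ let $v(z)=\sum_t2^tz_t$. Let $Vz\in E$ have entries $(-z_t,z_t,z_t,z_t)$ on digit $t$, entries $(v(z),-v(z))$ on each register, and $0$ on the leftover neuron. The map $V$ is injective. Complete it to an isomorphism $A:\mathbb R^{\dim E}\to E$ of the form

$$A(z,z')=(B/r)Vz+V'z',$$

with $V'$ so small that $\|V'z'\|_\infty\le1/(16MN)$ whenever $\|z'\|_p\le r$.

Let $K$ be the image under $A$ of the $\ell_p$ ball of radius $r$. On $E$, robustness at $u$ means correctness on all of $u+K$. The set $K$ is compact and symmetric, and

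$$\{Vz:\|z\|_p\le B\}\subseteq K\subseteq\{Vz+\zeta:\ \|z\|_p\le B,\ \|\zeta\|_\infty\le 1/(16MN)\}.\tag{1}$$

For a register $k$, a digit $t$ and $c\in\{0,1\}$, the *probe* $\pi(k,t,c)\in E$ has label $+1$ and these entries:

- $(1-c,\,c-1,\,0,\,0)$ on digit $t$;
- $(0,0,-\tfrac12,-1)$ on every other digit;
- $-M(k'-k)^2$ on both neurons of register $k'$;
- $0$ on the leftover neuron.

The probes $\pi(k,t,0)$ and $\pi(k,t,1)$ form a *pair*.

**Theorem 1.** *There is a point $\xi^\circ\in E$ such that the following hold.*

*(a) If $\alpha\in\{0,\dots,M-1\}^R$ and binary digit $t$ of $\alpha_k$ equals $c$, then $\Phi_\alpha\ge1/8$ on $\pi(k,t,c)+K$.*

*(b) If $\alpha\in[0,M-1]^R$, then $\Phi_\alpha\le-1/4$ on $\xi^\circ+K$.*

*(c) If $\alpha\in\mathbb R^R$ and $\Phi_\alpha\le0$ on $\xi^\circ+K$, then for every $(k,t)$ there is a $c$ such that $\Phi_\alpha$ is strictly negative somewhere on $\pi(k,t,c)+K$.*

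### 4.2 The anchors

Part (c) concerns only the networks $\Phi_\alpha$, whereas a learner may choose any weights. The next theorem removes this restriction.

**Theorem 2 (Rigidity).** *There are a compactly supported distribution $\mathcal A$ on $E\times\{\pm1\}$ and a number $\eta>0$ such that the following hold.*

*(a) For every $(u,y)$ in the support of $\mathcal A$ and every $\alpha\in[0,M-1]^R$, we have $y\Phi_\alpha\ge\eta$ on $u+K$.*

*(b) Every network on $E$ with one hidden layer of $N$ ReLUs and robust risk at most $\rho$ under $\mathcal A$ fails on at least one probe of every pair.*

The difficulty is that the anchors cannot depend on $\alpha$. We place them far from the origin, where they determine the direction of each boundary facet even though its offset is uncertain. When the two neurons of every register are both on or both off, $\alpha$ cancels from the offset. On those facets the anchors can determine the offset as well. In the limit, $\alpha$ is the only freedom left to the learner.

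### 4.3 The sample complexity

**Theorem 3 (Lower bounds).** *Let $\kappa\ge128$, $p\in[1,\infty]$, $r>0$ and $0<\epsilon\le\rho/32$. Then*

$$m_{\rm re}(\epsilon)\ge2^{-12}\,\frac{ND\kappa}{\epsilon},\qquad m_{\rm ag}(\epsilon)\ge2^{-18}\rho\,\frac{ND\kappa}{\epsilon^2}.$$

**Theorem 4 (Upper bounds).** *Let $p=2$, $0<\epsilon\le1/2$ and $L=\kappa\log_2(2N/\kappa)$. Then*

$$m_{\rm re}(\epsilon)=O\!\left(\frac{NDL\log(1/\epsilon)}{\epsilon}\right),\qquad m_{\rm ag}(\epsilon)=O\!\left(\frac{NDL}{\epsilon^2}\right).$$

In the narrow case $L=N$ and $\rho$ is an absolute constant, so the agnostic bounds match.

**Corollary 1.** *If $p=2$, $128\le N\le D/2$ and $\epsilon\le10^{-5}$, then $m_{\rm ag}(\epsilon)=\Theta(DN^2/\epsilon^2)$, with absolute constants.*

## 5. Comparison with Existing Bounds

Table 1 compares the agnostic rates in the setting of Corollary 1. The extra factor appears only when there is an adversary and the learner must also keep the architecture.

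*Table 1. Agnostic sample complexity of $\mathcal F$.*

| Adversary | Output | Samples | Source |
|---|---|---|---|
| none | a network in $\mathcal F$ | $O(DN\log N/\epsilon^2)$ | Bartlett et al. (2019) |
| $\ell_2$ | any classifier | $O(DN\log N/\epsilon^2)$ | Hanneke & Shaeiri (2026) |
| $\ell_2$ | a network in $\mathcal F$ | $\Theta(DN^2/\epsilon^2)$ | Corollary 1 |

For wide networks and $\epsilon\le 1/(3200N)$, the realizable proper rate against $\ell_2$ perturbations is $ND^2/\epsilon$ up to logarithms. The improper rate is $O(ND\log N/\epsilon)$.

## 6. Conclusion and Future Work

Finding robust weights for a ReLU network with one hidden layer requires polynomially more samples than ordinary learning or improper robust learning. No regularizer, surrogate loss or tie-breaking rule avoids this in the worst case.

The result has three limits. First, it concerns learners that return the given architecture. The proof accounts for every neuron, so it says nothing about a learner that uses a wider network to compete with a narrower one. Second, for wide networks we have not determined the agnostic rate or the behavior at constant accuracy, and deeper architectures remain open. Third, the hard distributions have a large diameter relative to $r$, and their teachers use high-precision weights. Some precision is unavoidable: if a teacher with $b$-bit weights has zero risk, a search over that finite class needs only $O(NDb/\epsilon)$ samples.

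## Appendix A. Proofs

### A.1 Proof of Theorem 1

Substituting the definitions gives

$$\begin{aligned}\Phi_\alpha(\pi(k,t,c)+Vz)={}&M|z_t-(1-c)|+M\sum_{t'\ne t}\mathrm{dist}(z_{t'},\{0,1\})\\&+\sum_{k'}\mathrm{ReLU}\big(|v(z)-\alpha_{k'}|-M(k'-k)^2\big)-\tfrac34 .\end{aligned}\tag{2}$$

(a) Let $\hat z_t=1-c$, and for $t'\ne t$ let $\hat z_{t'}$ be a point of $\{0,1\}$ nearest to $z_{t'}$. The integers $v(\hat z)$ and $\alpha_k$ differ in digit $t$. Since $|v(z)-v(\hat z)|\le M\|z-\hat z\|_1$, the right side of (2) is at least

$$M\|z-\hat z\|_1+|v(z)-\alpha_k|-\tfrac34\ \ge\ |v(\hat z)-\alpha_k|-\tfrac34\ \ge\ \tfrac14 .$$

The term $\zeta$ in (1) changes $\Phi_\alpha$ by at most $2MN\|\zeta\|_\infty\le1/8$.

(b) Let $v^*=\max\{v(z):\|z\|_p\le B\}$. Define

$$\xi^\circ_{k+}=-v^*+\frac1{8R},\qquad \xi^\circ_{k-}=-v^*-(M-1)+\frac1{8R}.$$

Make the free entries so negative that all free neurons are off on $\xi^\circ+K$. The register entries do not depend on $k$, so $\xi^\circ\in E$. By (1), each of the $2R$ register neurons contributes at most $1/(4R)$. Hence $\Phi_\alpha\le\frac12-\frac34$.

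(c) Evaluate $\Phi_\alpha$ at $\xi^\circ+Vz$ with $v(z)=\pm v^*$. Every neuron contributes a nonnegative amount, so each contributes at most $3/4$. This gives $-\frac34<\alpha_k<M-1+\frac34$ for all $k$.

Fix $k$. Some $z\in\{0,1\}^B$ satisfies $|v(z)-\alpha_k|<3/4$. Moreover $|v(z)-\alpha_{k'}|<M$ for all $k'$. With $c=1-z_t$, expression (2) equals $|v(z)-\alpha_k|-\frac34<0$. Finally, $Vz\in K$ by (1). ∎

### A.2 Proof of Theorem 2

We construct distributions $\mathcal A_\Lambda$ and show that a sufficiently large $\Lambda$ works. Throughout this proof, limits are taken as $\Lambda\to\infty$. Implied constants may depend on the fixed construction, but not on $\Lambda$ or on the learner's network. We also write $\xi_i$ for the $i$-th coordinate as a linear form on $E$.

A *disc* in a subspace $H$ is a closed Euclidean ball of full dimension in $H$, with its uniform probability measure. We use the following fact.

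**Slab fact.** Fix a disc in $H$ and $\mu>0$. If an affine function on $H$ has absolute value at most $\sigma$ on a subset of the disc of measure at least $\mu$, then its gradient and its value at $0$ are $O(\sigma)$.

Indeed, the subset lies in a slab of width $2\sigma/\|\text{gradient}\|$, and that width is bounded below in terms of the disc and $\mu$. This bounds the gradient, and hence the value at $0$.

#### Step 1: Facet anchors

Let $\ell_\theta=\sum_i\theta_is_i\xi_i$, and let

$$C_\theta=\{\xi\in E:(2\theta_i-1)\xi_i>0\text{ for all }i\}.$$

Call $\theta$ *admissible* if $C_\theta\neq\emptyset$ and $\theta$ activates digit neurons with output weights of both signs. Call it *tied* if $\theta_{k+}=\theta_{k-}$ for all $k$.

The free coordinates can be scaled independently, so $\ker\ell_\theta$ meets $C_\theta$ for each admissible $\theta$. Choose:

- a disc $\Delta_\theta$ in $\ker\ell_\theta$ that is contained in $C_\theta$;
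- a vector $\nu_\theta\in E$ with $\ell_\theta(\nu_\theta)=1$;
- a point $\delta_\theta\in K$ that maximizes $\ell_\theta$.

Let $\sigma_\theta=1/\Lambda$ if $\theta$ is tied, and $\sigma_\theta=RM$ otherwise. For $\omega\in\Delta_\theta$ define

$$x^\pm=\Lambda\omega+(\tfrac34\pm\sigma_\theta)\nu_\theta,\qquad u^\pm=x^\pm\pm\delta_\theta .$$

A *facet anchor* for $\theta$ is $(u^\pm,\pm1)$, with $\omega$ and the sign uniform. Note that $x^\pm\in u^\pm+K$.

For large $\Lambda$ and all $\alpha\in[0,M-1]^R$, the network $\Phi_\alpha$ has pattern $\theta$ throughout $u^\pm+K$. On that set it equals

$$\ell_\theta(\xi)-\tfrac34+\sum_k(\theta_{k-}-\theta_{k+})\alpha_k .$$

The sum vanishes if $\theta$ is tied, and always has absolute value at most $R(M-1)$. By the choice of $\delta_\theta$, the minimum of $\pm\Phi_\alpha$ on $u^\pm+K$ is attained at $x^\pm$. It is at least $1/\Lambda$.

#### Step 2: The distribution

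**Narrow case.** Let $\mathcal A_\Lambda$ give weight $1/3$ to each of:

- the example $(\xi^\circ,-1)$;
- a facet anchor for a uniform admissible pattern;
- a facet anchor for a uniform tied admissible pattern.

**Wide case.** The forms $\xi_i$ are nonzero and pairwise non-proportional on $E$. Fix two digit neurons with output weights of opposite signs. Take a generic segment in $E$ from a point with all coordinates positive to a point where only these two are positive. It crosses the other $N-2$ coordinate hyperplanes one at a time.

Let the list $\mathcal L$ consist of the $N-1$ patterns along this segment, together with the patterns obtained from the all-ones pattern by switching off one free neuron or one whole register. Switching off register $k$ is realized by $v=0$ and $q(k')=(k'-k)^2-\frac12$. All listed patterns are admissible, and $|\mathcal L|\le2N$.

We also need anchors at the bends of the boundary. Put $F(\xi)=\sum_is_i\mathrm{ReLU}(\xi_i)$. Fix $i$, and let $H_i=\ker\xi_i\subset E$. Choose digit neurons $i_0,i_1\ne i$ with $s_{i_0}<0<s_{i_1}$. The other coordinate hyperplanes cut $H_i$ into open cells. Consider those cells on which $\xi_{i_0},\xi_{i_1}>0$. On each of them $F$ is a linear form whose kernel meets the cell.

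At least $2^{4B-3}R\ge2N+1$ different forms occur, for two reasons:

- The remaining digit coordinates can be switched independently.
- The register part of $F$ has at least $R$ linear pieces on $H_i$. It is a sum of ReLUs with positive weights, and at least $R-1$ of the forms $\xi_{k+}$ remain nonzero and pairwise non-proportional on $H_i$. If $i$ belongs to register $k_0$, these forms are $q(k)-q(k_0)$, or $q(k)+q(k_0)$, for $k\ne k_0$.

All the linear forms of $F$ just counted have the same nonzero coefficient on $\xi_{i_0}$, so their kernels in $H_i$ are distinct. Choose $2N+1$ of these kernels, and in each a disc contained in the corresponding cell. Call these the *ridge discs* of $i$.

Near a point $\omega$ of a ridge disc, $F(\omega+\zeta)=\ell(\zeta)+s_i\mathrm{ReLU}(\zeta_i)$ for a linear form $\ell$ on $E$. This form involves both $\xi_{i_0}$ and $\xi_{i_1}$, so it is linearly independent of $\xi_i$. Choose $\zeta^0,\zeta^1\in E$ with

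$$\zeta^0_i=0,\qquad\zeta^1_i=1,\qquad\ell(\zeta^0)=\ell(\zeta^1)=-s_i/2 .$$

For large $\Lambda$, at the three collinear points

$$\Lambda\omega+\sqrt\Lambda\,(\zeta^0+\tau\zeta^1),\qquad\tau\in\{-2,0,2\},$$

the function $F$ equals $\sqrt\Lambda\,s_i(|\tau|-1)/2$. Label these points by the sign of $F$. The labels alternate. The difference $\Phi_\alpha(u+\delta)-F(u)$ is bounded uniformly over $u\in E$, $\delta\in K$ and $\alpha\in[0,M-1]^R$. Hence, for large $\Lambda$, every such $\Phi_\alpha$ is robust on these points with margin at least $1$.

A *ridge anchor* is one of these labeled points, with $i$, the disc, $\omega$ and $\tau$ uniform. Let $\mathcal A_\Lambda$ give weight $1/3$ to each of $(\xi^\circ,-1)$, a facet anchor for a uniform $\theta\in\mathcal L$, and a ridge anchor.

In both cases, part (a) holds for large $\Lambda$ with $\eta=1/\Lambda$.

Suppose that (b) fails along a sequence $\Lambda\to\infty$. Then there are networks $g=g_\Lambda$ with risk at most $\rho$ under $\mathcal A_\Lambda$ that are robust on both probes of some pair. Use the notation of Definition 3 for $g$, with $a_i\in\{\pm1\}$. We may multiply $g$ by positive scalars. By passing to subsequences, we may also assume that every choice from a finite set made below is independent of $\Lambda$. This includes the pair and the signs $a_i$.

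#### Step 3: Each well-fitted facet determines a decision function

Call an admissible $\theta$ *good* if $g$ is robust on both $u^+$ and $u^-$ for at least half of $\Delta_\theta$. Each component of $\mathcal A_\Lambda$ has error at most $3\rho$. A union bound over the two signs and Markov's inequality show that at most a $12\rho$ fraction of the patterns in each facet component are not good.

**Claim.** For each good $\theta$ there is a pattern $\phi(\theta)$ such that $\lambda_\theta:=W^{(\phi(\theta))}\nu_\theta>0$ and

$$\frac{W^{(\phi(\theta))}}{\lambda_\theta}\to\ell_\theta,\qquad \frac{b^{(\phi(\theta))}}{\lambda_\theta}=-\frac34+O(\sigma_\theta).\tag{3}$$

Moreover, $\phi(\theta)$ is the activation pattern of $g$ at some point within distance $O(1)$ of $\Lambda\Delta_\theta$.

To prove this, take $\omega$ for which both anchors are fitted. Then $g(x^-)<0<g(x^+)$. Consider the first zero of $g$ on the segment from $x^-$ to $x^+$, and let $\phi$ be the pattern just before that zero. The function $d_\phi$ vanishes there, and $\lambda=W^{(\phi)}\nu_\theta>0$. Therefore

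$$\left|\,d_\phi(\Lambda\omega)/\lambda+\tfrac34\,\right|\le\sigma_\theta .$$

One of the $2^N$ patterns $\phi$ serves a set of $\omega$ of measure at least $2^{-N-1}$. Call it $\phi(\theta)$. The slab fact gives the second part of (3). It also shows that $W^{(\phi)}/\lambda$ has norm $O(\sigma_\theta/\Lambda)\to0$ on $\ker\ell_\theta$. Both $W^{(\phi)}/\lambda$ and $\ell_\theta$ take the value $1$ at $\nu_\theta$, which gives the first part.

Steps 4 and 5 show that, after rescaling $g$ and renumbering its neurons,

$$a_i=\mathrm{sign}(s_i),\qquad w_i\to|s_i|\,\xi_i,\qquad\phi(\theta)=\theta\ \text{ for all good }\theta.\tag{4}$$

#### Step 4: The weights in the narrow case

Among all patterns, and also among the tied patterns, the admissible fraction is at least $1-2^{-B}-2^{-3B}\ge0.99$. Since $12\rho=0.01$, at least $98\%$ of all patterns and at least $98\%$ of the tied patterns are good.

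Different forms $\ell_\theta$ have different supports, so (3) shows that $\theta\mapsto\phi(\theta)$ is injective on good patterns. Scale $g$ so that the linear map $\phi\mapsto W^{(\phi)}$ has norm one, and pass to a limit of these maps. Divide output coordinate $i$ of the limit by $s_i$. This gives a nonzero $N\times N$ matrix $G$ with

$$G\,\phi(\theta)=\bar\lambda_\theta\,\theta,\qquad\bar\lambda_\theta=\lim\lambda_\theta\ge0,\tag{5}$$

for all good $\theta$.

*The matrix $G$ is invertible.* A subspace of dimension $h$ contains at most $2^h$ points of $\{0,1\}^N$, because it projects injectively onto some $h$ coordinates. Let $h\ge1$ be the rank of $G$. For each good $\theta$, either $\phi(\theta)$ lies in the kernel or $\theta$ lies in the range. Hence

$$0.98\cdot2^N\le2^{N-h}+2^h .$$

For $1\le h\le N-1$ the right side is at most $2^{N-1}+2$, so $h=N$. Since $\phi(\theta)\ne0$, every $\bar\lambda_\theta$ is positive.

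*The matrix $G$ is a positive multiple of a permutation matrix.* By (5) and injectivity, each row of $G$ is a linear form that vanishes on at least $48\%$ of the cube and is nonnegative on at least $98\%$ of it.

A form with three or more nonzero coefficients vanishes on at most $3/8$ of the cube (Erdős, 1945). To see this, fix all but three of the variables with nonzero coefficients. After complementing those with negative coefficients, the solutions form an antichain in $\{0,1\}^3$. A form with exactly two nonzero coefficients vanishes on more than a quarter of the cube only if the coefficients are opposite. It is then negative on a quarter of the cube.

Each row therefore has exactly one nonzero entry, and that entry is positive. After renumbering neurons, $G$ is diagonal. Now (5) gives $\phi(\theta)=\theta$, and $G_{ii}=\bar\lambda_\theta$ whenever $\theta_i=1$. Any two neurons are active together in some good pattern, so all diagonal entries agree. Rescaling gives $a_iw_i\to s_i\xi_i$.

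*The orientations agree.* Take good patterns $\theta,\theta'$ with $\theta_i=1$ and $\theta'_i=0$. Neuron $i$ of $g$ is on at a point $\Lambda\omega+O(1)$ with $\omega\in\Delta_\theta$, and off at a point $\Lambda\omega'+O(1)$ with $\omega'\in\Delta_{\theta'}$. The difference $\omega_i-\omega_i'$ is bounded below by a positive constant. This excludes $w_i\to-|s_i|\xi_i$ and proves (4).

#### Step 5: The weights in the wide case

Since $12\rho<1/(2N)$, all patterns in $\mathcal L$ are good.

Fix $i$. Conditioned on $i$, the error on ridge anchors is at most $3N\rho$, so a triple contains an error with probability at most $9N\rho$. The fraction of ridge discs on which more than half of the triples contain an error is at most $18N\rho<1/2$. Thus, on at least $N+1$ ridge discs of $i$, at least half of the triples are classified correctly.

On such a triple $g$ is not affine. Some neuron $j$ with $w_j\neq0$ therefore changes sign along it, and

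$$\frac{w_j\omega+b_j/\Lambda}{\|w_j\|}=O(\Lambda^{-1/2}).$$

On each of the $N+1$ discs, one neuron serves a set of measure at least $1/(2N)$. By the slab fact, $w_j/\|w_j\|$ tends to zero on the span of that disc, and $b_j/(\Lambda\|w_j\|)\to0$. Two discs share a neuron, and their spans together generate $H_i$. The direction of that neuron therefore converges to the direction of $o_i\xi_i$, for a sign $o_i$.

Different indices $i$ give different neurons, so we may renumber them with $j=i$. For large $\Lambda$ we then have $\phi(\theta)_i=\theta_i$ if $o_i=1$, and $\phi(\theta)_i=1-\theta_i$ if $o_i=-1$.

Let $\theta,\theta'\in\mathcal L$ differ only in coordinate $i$, with $\theta_i=1$. By (3),

$$\lambda_\theta\big(\ell_{\theta'}+s_i\xi_i+o(1)\big)-\lambda_{\theta'}\big(\ell_{\theta'}+o(1)\big)=o_ia_iw_i .$$

The form $\ell_{\theta'}$ involves at least two free coordinates, so it is linearly independent of $\xi_i$. Divide by $\max(\lambda_\theta,\lambda_{\theta'})$. Every limit of the right side is a multiple of $\xi_i$. It follows that

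$$\lambda_\theta/\lambda_{\theta'}\to1,\qquad o_ia_iw_i/\lambda_\theta\to s_i\xi_i .$$

The patterns along the segment, together with those that switch off one free neuron, are connected by single flips. These flips include every coordinate. A single rescaling therefore gives $o_ia_iw_i\to s_i\xi_i$ for all $i$, and $\lambda_\theta\to1$ on these patterns.

Applying (3) to the all-ones pattern now gives

$$\sum_{i:\,o_i=-1}s_i\xi_i=0\quad\text{on }E.$$

Evaluate this identity at each free coordinate vector, and at the point with $q\equiv1$, $v=0$ and zero free coordinates. This shows that no $o_i$ equals $-1$, which proves (4).

#### Step 6: The biases

By (4), $\lambda_\theta\to1$ for every good $\theta$.

The good patterns affinely span $\mathbb R^N$. The good tied patterns affinely span the subspace

$$U=\{\theta\in\mathbb R^N:\theta_{k+}=\theta_{k-}\text{ for all }k\}.$$

In the narrow case this holds because they occupy more than half of the respective cubes. In the wide case it follows from the definition of $\mathcal L$.

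By (3), the affine function $\theta\mapsto b^{(\theta)}$ is bounded on good patterns. Its coefficients are therefore bounded, and they converge along a subsequence. For tied patterns $\sigma_\theta\to0$, so the limit function equals $-3/4$ on all of $U$. Consequently

$$b_0\to-\tfrac34,\qquad b_i\to0\ \text{ for free }i,\qquad b_{k+}+b_{k-}\to0 .$$

Thus $g\to\Phi_\alpha$ uniformly on compact sets, where $\alpha_k=\lim b_{k-}$.

The example $(\xi^\circ,-1)$ has mass $1/3>\rho$, so every $g$ is robust on it. Hence $\Phi_\alpha\le0$ on $\xi^\circ+K$. By Theorem 1(c), $\Phi_\alpha$ is strictly negative at an allowed perturbation of a probe in our fixed pair. So is $g$ for large $\Lambda$, a contradiction. ∎

### A.3 Proof of Theorem 3

**Copies of the construction.** Let $J=D-\dim E\ge D/2$, and write $x=(x',x'')\in\mathbb R^{\dim E}\times\mathbb R^J$. For $j\in[J]$, *copy $j$* places an example $(u,y)$ at the input $(A^{-1}u,\,T\mathbf e_j)$, where $\mathbf e_j$ is a coordinate vector and $T$ is large. The total number of probe pairs is

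$$n=JRB\ge ND\kappa/256 .$$

Given $\chi\in\{0,1\}^n$, let $\Gamma\in\{0,\dots,M-1\}^{R\times J}$ be the matrix in which digit $t$ of $\Gamma_{kj}$ is $\chi_{(j,k,t)}$. Define

$$f_\chi(x',x'')=\Phi_{\Gamma x''/T}(Ax').$$

Every preactivation is affine in $x$, so $f_\chi\in\mathcal F$.

A perturbation of norm at most $r$ moves $Ax'$ by an element of $K$. It moves $\Gamma x''/T$ away from column $j$ of $\Gamma$ by $O(1/T)$. The function $\Phi_\alpha(\xi)$ is Lipschitz in $\alpha$, uniformly in $\xi$. By the margins in Theorems 1(a) and 2(a), a single large $T$ makes every $f_\chi$ robust on all anchors, and on probe $\chi_e$ of each pair $e$.

Conversely, for any $f\in\mathcal F$, the function $\xi\mapsto f(A^{-1}\xi,T\mathbf e_j)$ is a network on $E$ with $N$ hidden ReLUs. Each of its failures is a failure of $f$. By Theorem 2(b), in each copy either $f$ has anchor error greater than $\rho$, or $f$ fails on a probe of every pair.

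**The distributions.** Fix $0<\mu\le\rho/2$ and $0<\gamma\le1$. The distribution $\mathcal D_\chi$ is defined as follows.

- With probability $1-\mu$, draw an anchor from a uniform copy.
- With probability $\mu$, draw a uniform pair $e$. Return its probe $\chi_e$ with probability $(1+\gamma)/2$, and the other probe otherwise.

Then $\mathrm{err}_{\mathcal D_\chi}(f_\chi)\le\mu(1-\gamma)/2$.

For $f\in\mathcal F$, let $\hat\chi_e=1$ if $f$ fails on probe $0$ of pair $e$, and let $\hat\chi_e=0$ otherwise. Let $Z$ be the fraction of pairs with $\hat\chi_e\ne\chi_e$.

In a copy with anchor error at most $\rho$, the network fails on probe $1-\hat\chi_e$ of every pair. That copy contributes at least

$$\frac\mu n\sum_{e\text{ in the copy}}\left(\frac{1-\gamma}2+\gamma\,\mathbf 1[\hat\chi_e\ne\chi_e]\right)$$

to the risk. Any other copy contributes at least $(1-\mu)\rho/J\ge\mu/J$, which is at least as much. Summing over the copies,

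$$\mathrm{err}_{\mathcal D_\chi}(f)-\inf_{f'\in\mathcal F}\mathrm{err}_{\mathcal D_\chi}(f')\ge\mu\gamma Z.\tag{6}$$

Draw $\chi$ uniformly, and let $f$ be the output of a proper learner on $m$ examples. In both cases below we arrange that $\mu\gamma=8\epsilon$ and $\mathbb EZ\ge1/4$. Since $Z\le1$, this gives $\Pr[Z>1/8]\ge1/7$. By (6), for some $\chi$ the excess risk then exceeds $\epsilon$ with probability greater than $0.1$.

**Realizable case.** Take $\gamma=1$ and $\mu=8\epsilon$, so that $f_\chi$ has zero risk. If $m\le n/(2\mu)$, each pair is absent from the sample with probability at least $1/2$. On that event, $\chi_e$ is uniform and independent of the output. Hence $\mathbb EZ\ge1/4$, and

$$m_{\rm re}(\epsilon)\ge \frac n{16\epsilon}\ge2^{-12}\frac{ND\kappa}\epsilon .$$

**Agnostic case.** Take $\mu=\rho/2$ and $\gamma=8\epsilon/\mu\le1/2$. We use Assouad's argument. If $\chi$ and $\chi'$ differ in one coordinate, then

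$$\mathrm{KL}(\mathcal D_\chi\|\mathcal D_{\chi'})=\frac{\mu\gamma}n\ln\frac{1+\gamma}{1-\gamma}\le\frac{3\mu\gamma^2}n .$$

For $m\le n/(6\mu\gamma^2)$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/2$. Each coordinate is therefore estimated incorrectly with probability at least $1/4$. Hence $\mathbb EZ\ge1/4$, and

$$m_{\rm ag}(\epsilon)\ge\frac{\rho n}{768\,\epsilon^2}\ge2^{-18}\rho\,\frac{ND\kappa}{\epsilon^2}.\qquad∎$$

### A.4 Proof of Theorem 4

Let $Q=N(D+2)+1$ be the number of parameters. We use Warren's bound in the form given by Goldberg & Jerrum (1995): $s\ge Q$ polynomials of degree at most $h$ in $Q$ variables take at most $(8ehs/Q)^Q$ sign vectors in $\{-,0,+\}^s$.

A network fails on $(u,y)$ exactly when, for some pattern $\theta$, the polyhedron

$$\{x:\ (2\theta_i-1)(w_ix+b_i)\ge0\ \text{for all }i,\quad y\,d_\theta(x)\le0\}$$

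contains a point within distance $r$ of $u$. It suffices to test any set of patterns that includes all those produced by some input.

The normals of these $N+1$ constraints span a space of dimension at most $\kappa$. If the polyhedron is nonempty, its nearest point to $u$ is the projection of $u$ onto an intersection of at most $\kappa$ constraint hyperplanes with independent normals. There are $2^{O(L)}$ such choices. For each, Cramer's rule expresses independence, feasibility and the distance condition through the signs of $N+3$ polynomials of degree $O(\kappa)$ in the parameters.

If $N\le D$, test all $2^N=2^L$ patterns. If $N>D$, first partition the parameter space by the signs of the square minors of the matrix with rows $(w_i,b_i)$. There are at most $\binom{N+D+1}{D+1}=2^{O(L)}$ minors, and hence $2^{O(QL)}$ parts. These signs determine the oriented matroid of the arrangement, and so determine which patterns occur (Björner et al., 1999, Chapter 3). On each part, at most $\sum_{i\le D+1}\binom Ni=2^{O(L)}$ patterns occur.

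In both cases, Warren's bound gives at most $(2^{O(L)}m/Q)^Q$ failure vectors on $m\ge Q$ examples. Shattering therefore requires $m/Q\le O(L)+\log_2(m/Q)$, so the robust loss class has VC dimension $d=O(QL)$. At constant confidence, empirical risk minimization needs $O(d\log(1/\epsilon)/\epsilon)$ examples in the realizable case and $O(d/\epsilon^2)$ in the agnostic case (Anthony & Bartlett, 1999, Chapter 4). ∎
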